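\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Safe}{\mathcal{S}_{\text{safe}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Optimality Bounds for Probabilistic-Constrained Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how much return is lost in safe reinforcement learning when a probabilistic constraint is replaced by a cumulative one. Chen, Subramanian and Paternain bound the loss by $\hat{\lambda}^\star\delta T/(T+1)$, where $T$ is the horizon, $\delta$ is the admissible probability of failure, and $\hat{\lambda}^\star$ is the optimal multiplier of the cumulative problem. Their proof assumes a universal parametrization and rests on a zero duality gap theorem. We give a proof of a few lines that uses only the definitions and the union bound. It yields the same constant for every class of policies, and in this generality the constant is optimal. We also give a two-state example in which all stationary policies are available and the duality gap is nonetheless positive. Thus, avoiding strong duality also repairs a step of the original argument.
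\end{abstract}

\section{Introduction}\label{sec_intro}

Reinforcement learning (RL) seeks policies that maximize the expected return of a Markov Decision Process (MDP)~\cite{sutton}. When the agent is a physical system, it must also stay away from dangerous states~\cite{garcia}. Constrained MDPs~\cite{altman} express this requirement by limiting an expected cumulative cost, such as the time spent outside a safe set. The constraint is then additive, like the return, which makes it convenient for Lagrangian methods.

In safety-critical tasks, the quantity of interest is instead the probability of ever leaving the safe set. A constraint on this probability can be handled exactly by augmenting the state~\cite{schmid,cordiano}, or conservatively by using the union bound to replace it with a cumulative constraint~\cite{ono,paternain_safe}. Section~\ref{sec_formulation} states the probabilistic and cumulative problems. Chen, Subramanian and Paternain~\cite[Theorem~1]{chen} bound the difference between their optimal values, and this is the theorem that we reprove. Their argument introduces a third, relaxed problem, nests the three feasible sets, and applies a sensitivity lemma. That lemma invokes the zero duality gap theorem of~\cite[Theorem~3]{paternain_safe} (see also~\cite{paternain_zero}), which depends on the convexity of the set of occupation measures and on convex duality. We know of no earlier proof that avoids this theorem.

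In Section~\ref{sec_properties} we dispense with the third problem, the sensitivity lemma and strong duality. We raise the multiplier slightly above its optimal value, which makes the maximizer of the Lagrangian feasible, and we compare every policy with this maximizer. Both devices are known. Comparison with a Lagrangian maximizer over an arbitrary set goes back to Everett~\cite{everett}. Feasibility above the optimal multiplier underlies the root-finding method and error bounds of Ono et al.~\cite{ono}, and it is stated in~\cite[Section~III-B]{schmid}. Our contribution is to observe that they give exactly the constant of~\cite{chen}, whatever the duality gap, because the policy has no influence on the initial state.

Section~\ref{sec_examples} contains two examples, showing that (i) the duality gap can be positive under the hypotheses of~\cite{chen}, and (ii) the constant cannot be reduced for general policy classes. Section~\ref{sec_conclusions} concludes.

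\section{Problem Formulation}\label{sec_formulation}

We work in the setting of~\cite{chen}. Consider an MDP with state space $\mathcal{S}$, action space $\mathcal{A}$, reward $r$, initial distribution $\mu$ and horizon $T$. Each parameter $\theta\in\Real^d$ specifies a policy $\pi_\theta(a|s)$, which generates states $S_t$ and actions $A_t$ starting from $S_0\sim\mu$. The value of the policy is the real number
\begin{equation}
V(\theta)=\mathbb{E}\left[\sum_{t=0}^T r(S_t,A_t)\,\Big|\,\pi_\theta\right].
\end{equation}
Safety is measured relative to a set $\Safe\subset\mathcal{S}$, in the two ways that we define next.

\begin{definition}\label{def_risk}
The failure probability of $\pi_\theta$ and its expected number of unsafe steps are, respectively,
\begin{align}
p(\theta)&=\mathbb{P}\left(\bigcup_{t=0}^T\{S_t\notin\Safe\}\,\Big|\,\pi_\theta\right),\\
C(\theta)&=\sum_{t=0}^T\mathbb{P}\left(S_t\notin\Safe\mid\pi_\theta\right).\label{eqn_C}
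\end{align}
\end{definition}

The probabilistic-constrained problem asks that the whole trajectory be safe with probability at least $1-\delta$, that is,
\begin{equation}\label{eqn_prob}
P^\star=\max_{\theta\in\Real^d}\,V(\theta)\quad\text{s.t.}\quad p(\theta)\le\delta.
\end{equation}
The cumulative-constrained problem asks that the expected fraction of safe steps, $V_c(\theta)=1-C(\theta)/(T+1)$, be at least $1-\delta/(T+1)$, that is,
\begin{equation}\label{eqn_cum}
\hat{P}^\star=\max_{\theta\in\Real^d}\,V(\theta)\quad\text{s.t.}\quad C(\theta)\le\delta.
\end{equation}
To keep the normalization of~\cite{chen}, we attach the multiplier to the slack $V_c(\theta)-(1-\delta/(T+1))$. The Lagrangian is then
\begin{equation}\label{eqn_lagrangian}
\mathcal{L}(\theta,\lambda)=V(\theta)+\frac{\lambda}{T+1}\bigl(\delta-C(\theta)\bigr),
\end{equation}
and the dual function and optimal multiplier are
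\begin{equation}\label{eqn_dual}
\hat{d}(\lambda)=\max_{\theta\in\Real^d}\mathcal{L}(\theta,\lambda),\qquad
\hat{\lambda}^\star\in\operatorname*{argmin}_{\lambda\ge0}\,\hat{d}(\lambda).
\end{equation}
As in~\cite{chen}, these definitions presuppose that the extrema are attained. The Appendix treats suprema in place of maxima.

\section{Optimality Bounds for Safe Reinforcement Learning}\label{sec_properties}

We can now compare problems \eqref{eqn_prob} and \eqref{eqn_cum}. The following statement is \cite[Theorem~1]{chen} with its assumption of a universal parametrization removed.

\begin{theorem}\label{thm_main}
Let $P^\star$, $\hat{P}^\star$ and $\hat{\lambda}^\star$ be as in \eqref{eqn_prob}, \eqref{eqn_cum} and \eqref{eqn_dual}. For any parametrization of the policies,
\begin{equation}\label{eqn_main}
\hat{P}^\star+\hat{\lambda}^\star\delta\frac{T}{T+1}\ \ge\ P^\star\ \ge\ \hat{P}^\star.
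\end{equation}
\end{theorem}

\begin{proof}
The union bound gives $p(\theta)\le C(\theta)$. Hence every policy that is feasible for \eqref{eqn_cum} is feasible for \eqref{eqn_prob}, and $P^\star\ge\hat{P}^\star$.

We turn to the upper bound. The term $t=0$ of \eqref{eqn_C} equals $q:=\mu(\mathcal{S}\setminus\Safe)$ for every policy, and each of the other $T$ terms lies in $[0,p(\theta)]$. Thus, for all $\theta$,
\begin{equation}\label{eqn_count}
q\le C(\theta)\le q+Tp(\theta).
\end{equation}
Fix $\lambda>\hat{\lambda}^\star$ and let $\theta_\lambda$ maximize $\mathcal{L}(\cdot,\lambda)$. If $C(\theta_\lambda)>\delta$, then
\begin{equation}
\hat{d}(\lambda)=\mathcal{L}(\theta_\lambda,\lambda)<\mathcal{L}(\theta_\lambda,\hat{\lambda}^\star)\le\hat{d}(\hat{\lambda}^\star),
\end{equation}
contrary to the definition of $\hat{\lambda}^\star$. So $\theta_\lambda$ is feasible for \eqref{eqn_cum}, and $V(\theta_\lambda)\le\hat{P}^\star$. For any $\theta$, rearranging $\mathcal{L}(\theta,\lambda)\le\mathcal{L}(\theta_\lambda,\lambda)$ and using \eqref{eqn_count} gives
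\begin{align}
V(\theta)&\le V(\theta_\lambda)+\frac{\lambda}{T+1}\bigl(C(\theta)-C(\theta_\lambda)\bigr)\nonumber\\
&\le\hat{P}^\star+\lambda\,p(\theta)\frac{T}{T+1}.
\end{align}
Letting $\lambda\downarrow\hat{\lambda}^\star$ in the last expression, we obtain
\begin{equation}\label{eqn_pointwise}
V(\theta)\le\hat{P}^\star+\hat{\lambda}^\star p(\theta)\frac{T}{T+1}\qquad\text{for all }\theta.
\end{equation}
Maximizing over the $\theta$ with $p(\theta)\le\delta$ finishes the proof.
\end{proof}

The argument for the lower bound is the usual one~\cite{ono,paternain_safe,chen}; the simplification concerns the upper bound. In~\cite{chen}, the quantity $T\delta$ is the difference between the budgets $(T+1)\delta$ and $\delta$ of two cumulative problems, and strong duality converts it into a difference of values. Here it bounds the difference $C(\theta)-C(\theta_\lambda)$ between two policies, and the definition of $\theta_\lambda$ does the conversion. Since nothing is required of the policy class, the additional error term that \cite{chen} anticipates for approximately universal parametrizations is not needed.

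Inequality \eqref{eqn_pointwise} holds for unsafe policies too, so it also controls the dual of the probabilistic problem. Define
\begin{equation}
d(\nu)=\sup_{\theta\in\Real^d}\bigl\{V(\theta)+\nu(\delta-p(\theta))\bigr\},\quad D^\star=\inf_{\nu\ge0}d(\nu).
\end{equation}
The next result recovers \cite[Corollary~1]{chen}, again for any parametrization.

\begin{corollary}\label{cor_dual}
In the setting of Theorem~\ref{thm_main},
\begin{equation}
P^\star+\hat{\lambda}^\star\delta\frac{T}{T+1}\ \ge\ D^\star\ \ge\ P^\star.
\end{equation}
\end{corollary}

\begin{proof}
Restricting the supremum to $p(\theta)\le\delta$ shows that $d(\nu)\ge P^\star$ for all $\nu\ge0$. For $\nu=\hat{\lambda}^\star T/(T+1)$, inequality \eqref{eqn_pointwise} says that $V(\theta)-\nu p(\theta)\le\hat{P}^\star$ for all $\theta$. Hence $D^\star\le d(\nu)\le\hat{P}^\star+\nu\delta\le P^\star+\nu\delta$.
\end{proof}

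\section{Examples}\label{sec_examples}

\subsection{A Positive Duality Gap}

The zero duality gap theorem of \cite[Theorem~3]{paternain_safe} is stated for discounted problems with an infinite horizon. The following example shows that it does not carry over to a fixed finite horizon with stationary policies $\pi(a|s)$, even when all of them are available.

Let $T=1$, $\delta=1/2$, $\mathcal{S}=\{s,u\}$, $\Safe=\{s\}$, $\mathcal{A}=\{0,1\}$ and $S_0=s$. At $s$, action $0$ earns $0$ and stays at $s$, while action $1$ earns $-1$ and moves to $u$. The state $u$ is absorbing and earns $2$ under both actions. Writing $z=\pi(1|s)\in[0,1]$, we have
\begin{equation}
V=-z-(1-z)z+2z=z^2,\qquad C=p=z.
\end{equation}
Therefore $P^\star=\hat{P}^\star=1/4$, and $z=0$ is strictly feasible. The Lagrangian $z^2+\lambda(1-2z)/4$ is convex in $z$, so it is maximized at an endpoint and
\begin{equation}
\hat{d}(\lambda)=\max\{\lambda/4,\ 1-\lambda/4\}.
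\end{equation}
It follows that $\hat{\lambda}^\star=2$ and $\hat{d}(\hat{\lambda}^\star)=1/2>\hat{P}^\star$.

The proof in~\cite{chen} passes through the inequality $\bar{P}^\star\le\hat{P}^\star+\hat{\lambda}^\star\delta T/(T+1)$, where $\bar{P}^\star$ is the optimal value under the relaxed constraint $V_c\ge1-\delta$. Here $z=1$ satisfies that constraint, so $\bar{P}^\star=1$, while the right-hand side is $3/4$. This intermediate inequality thus fails, although the conclusion \eqref{eqn_main} holds. The gap in the example disappears if policies may depend on time. The proof of Theorem~\ref{thm_main} applies in either case, since it never uses the form of the policies.

\subsection{Tightness of the Upper Bound}

Let $T\ge2$ and $0<\delta<1$. The agent starts at a safe state with two actions. The first earns $0$ and leads to a safe absorbing state. The second earns $1$ and leads to an unsafe absorbing state with probability $\delta$, and to the safe absorbing state otherwise. There are no further rewards, and the policy class consists of the two deterministic choices. Their triples $(V,C,p)$ are $(0,0,0)$ and $(1,T\delta,\delta)$, so $\hat{P}^\star=0$ and $P^\star=1$. The dual function
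\begin{equation}
\hat{d}(\lambda)=\max\left\{\frac{\lambda\delta}{T+1},\ 1-\frac{\lambda\delta(T-1)}{T+1}\right\}
\end{equation}
has the unique minimizer $\hat{\lambda}^\star=(T+1)/(T\delta)$. Hence the upper bound in \eqref{eqn_main} holds with equality.

\section{Conclusions}\label{sec_conclusions}

We have derived the bounds of~\cite{chen} between probabilistic-constrained and cumulative-constrained RL directly from the definition of the optimal multiplier. The proof needs neither convexity nor strong duality. As a result, the bounds hold with the same constant for restricted policy classes, and for stationary policies over a finite horizon, where the duality gap can be positive.

\appendix[Suprema in Place of Maxima]

This appendix is not needed for Theorem~\ref{thm_main}. It shows that attainment of the maxima can be dropped if the dual solution is unique, and also whenever the zero duality gap used in~\cite{chen} does hold.

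\begin{proposition}\label{prop_sup}
Replace the maxima in \eqref{eqn_prob}, \eqref{eqn_cum} and \eqref{eqn_dual} by suprema, and let $\hat{d}$ be finite with a minimizer $\hat{\lambda}^\star$. Then Theorem~\ref{thm_main} and Corollary~\ref{cor_dual} remain valid if either (i) $\hat{\lambda}^\star$ is the largest minimizer of $\hat{d}$, or (ii) $\hat{d}(\hat{\lambda}^\star)=\hat{P}^\star$.
\end{proposition}

\begin{proof}
Only \eqref{eqn_pointwise} has to be checked. Suppose that some $\lambda\ge0$ satisfies
\begin{equation}\label{eqn_sup}
\hat{d}(\lambda)\le\hat{P}^\star+\frac{\lambda}{T+1}(\delta-q).
\end{equation}
Then $\mathcal{L}(\theta,\lambda)\le\hat{d}(\lambda)$ and \eqref{eqn_count} give $V(\theta)\le\hat{P}^\star+\lambda p(\theta)T/(T+1)$ for all $\theta$. It therefore suffices to prove \eqref{eqn_sup} for all $\lambda>\hat{\lambda}^\star$, or for $\lambda=\hat{\lambda}^\star$.

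In case (i), let $\lambda>\hat{\lambda}^\star$. Every $\theta$ with $C(\theta)>\delta$ satisfies $\mathcal{L}(\theta,\lambda)\le\mathcal{L}(\theta,\hat{\lambda}^\star)\le\hat{d}(\hat{\lambda}^\star)<\hat{d}(\lambda)$. So $\hat{d}(\lambda)$ is the supremum of $\mathcal{L}(\cdot,\lambda)$ over the feasible set of \eqref{eqn_cum}. On that set $V\le\hat{P}^\star$ and $C\ge q$, which gives \eqref{eqn_sup}.

In case (ii), $\hat{P}^\star$ is finite, so \eqref{eqn_cum} is feasible and $q\le\delta$ by \eqref{eqn_count}. Thus \eqref{eqn_sup} holds at $\lambda=\hat{\lambda}^\star$.
\end{proof}

Without attainment, some such condition is necessary, even when all policies are available. Let $T=2$, $\delta=1/2$ and $\mathcal{A}=[1/2,1]$. From a safe initial state, let action $a$ lead to an unsafe absorbing state with probability $a/2$, and to a safe absorbing state otherwise. The only nonzero reward is $1$, earned at the initial state when $a>1/2$. Then $C=\mathbb{E}[A_0]$ and $p=C/2$, so $\hat{P}^\star=0$ and $P^\star=1$. Since $C\ge\delta$ for all policies, letting $a\downarrow1/2$ shows that $\hat{d}\equiv1$, and \eqref{eqn_main} fails for the minimizer $0$.

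\end{document}
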